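# Proximity Algorithms for Minkowski Sums: Few Contact Points in Any Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the nearest point problem for a convex set of diameter $D$ in a Hilbert space, accessed only through exact contact points. The set is assumed to be a Minkowski sum, or integral, of convex sets of dimension at most $m$. Reachable sets of linear systems with $m$ inputs have this form. The summands are unknown, and none of our bounds depends on their number or on the dimension of the set.

Two theorems are proved. First, every point of the set is within $\epsilon$ of a convex combination of $O(m\log(D/\epsilon))$ contact points. A deterministic algorithm finds these points with a number of evaluations polynomial in $m$ and $D/\epsilon$. The number of points is optimal up to a factor $O(\log(m+1))$ as $\epsilon\to0$. Second, for every fixed $m$, a randomized algorithm locates the nearest point to root mean square error $\epsilon$ with $O((D/\epsilon)^{1.281})$ evaluations. For general convex sets, both counts have worst-case order $(D/\epsilon)^2$.

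## Introduction

The reachable set of a linear control system is rarely available in explicit form, but a linear function is easily maximized over it: one integrates the adjoint equation and applies the extremal control. The same is true of a sum of many simple sets. A proximity algorithm uses these maximizers, called contact points, to estimate the point of the set nearest to the origin.

Hauser [H1] carried the methods of Gilbert [G2], Barr [B1] and Wolfe [W2] over to Hilbert space. He asked how many contact points should be kept, and he measured performance by the number evaluated. One of his arguments for Wolfe's method was that its storage depends on the dimension of the set and not on that of the space. For a reachable set, both may be infinite. We show that a third dimension, that of the *summands*, controls both the number of contact points needed in the answer and the number that must be evaluated.

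For a general set of diameter $D$, accuracy $\epsilon$ requires up to order $(D/\epsilon)^2$ points, and Gilbert's method attains this order ([P1], [G1], [L1]). Better dimension-free rates are known for strongly convex sets ([P2], [G3]), a class that excludes all nontrivial polytopes. Smoothing [N1] and decomposition [D3] exploit a sum, but need access to its individual terms. Randomized smoothing ([D5], [D2]) needs no such access. The algorithm closest to our second one is the parallel Frank–Wolfe method of Dubois-Taine, Bach, Berthet and Taylor [D4]. It reduces the number of rounds, with constants that depend on the dimension, but it does not reduce the number of evaluations.

Our first result, Theorem 2.3, concerns a sum or integral $C$ of sets of dimension at most $m$. Up to an arbitrarily small error, every point of $C$ is a mixture of a contact point, with weight $1/(m+1)$, and another point of $C$. This is the weight that Carathéodory's theorem gives in $\mathbf R^m$. Decompositions of this type were studied for unit balls by Aron and Lohman [A1]. Applying Carathéodory's theorem to each summand does not prove the result, because extreme points chosen separately usually add up to an interior point of $C$.

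Our second result, Theorem 2.7, lowers the exponent in the number of evaluations from $2$ to below $1.281$ on the same sets. The algorithm is randomized, and the constant, but not the exponent, depends on $m$. Its subproblems are small homothetic copies of $C$, which are solved recursively.

Several tools are borrowed. The potential in Section 1 is conjugate to the entropic barrier [B2]. Perturbed directions go back to [K1], random-walk perturbations to [D1], and adaptation to past steps to [D6]. Lemma 2.8 is a form of the primal–dual analysis of acceleration in [W1].

Section 1 defines the class of sets and proves the geometric lemma common to both results. Section 2 contains the algorithms and their analysis. Section 3 gives lower bounds and states what remains open.

## 1. Preliminaries

Let $\mathbf H$ be a separable real Hilbert space. Let $C\subset\mathbf H$ be nonempty, closed, bounded and convex, with diameter $D$ and support function $\sigma(p)=\max_{y\in C}\langle p,y\rangle$. A *contact routine* is a Borel map $p\mapsto y(p)\in C$ with $\langle p,y(p)\rangle=\sigma(p)$. Ties may be broken in any way. An *evaluation* is one call of this routine.

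**Definition 1.1.** The set $C$ has *order* $m\ge1$ if
$$\sigma(p)=\langle c_0,p\rangle+\int\sigma_\omega(p^\omega)\,d\nu(\omega).$$
Here $c_0\in\mathbf H$, the measure $\nu$ is $\sigma$-finite, and $p\mapsto(p^\omega)$ is a bounded linear map from $\mathbf H$ to $L^1(\nu;\mathbf R^m)$. Each $\sigma_\omega$ is the support function of a nonempty compact convex subset $U_\omega$ of the unit ball of $\mathbf R^m$, depending measurably on $\omega$.

A finite sum of compact convex sets of dimension at most $m$ has order $m$. So does the reachable set at time $T$ of a linear system with transition operator $\Phi$, integrable input operator $G(t)$ and compact convex control set in $\mathbf R^m$. In that case $p^t=G(t)^*\Phi(T,t)^*p$, up to scaling. Zonotopes and zonoids have order 1. Homothetic copies of a set of order $m$ have order $m$.

From now on $C$ has order $m$. The width $w_\omega(v)=\sigma_\omega(v)+\sigma_\omega(-v)$ satisfies
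$$\int w_\omega(p^\omega)\,d\nu=\sigma(p)+\sigma(-p)\le D\|p\|.\tag{1.2}$$

Many of our arguments take place *in one summand*. This means that we fix $\omega$ and omit it from $U_\omega$, $\sigma_\omega$, $w_\omega$ and $p^\omega$. The resulting inequalities are invariant under translation of $U$, and are trivial if $U$ is a point. We may therefore regard $U$ as a body with interior in a space of dimension $m'\le m$. Then $w$ is a norm, and John's theorem provides a Euclidean norm with $|v|\le w(v)\le\sqrt m\,|v|$. For random vectors $p$ we use jointly measurable versions of $p^\omega$.

**Lemma 1.3.** For $v_1,\dots,v_N\in\mathbf H$,
$$\int\Big(\sum_t w_\omega(v_t^\omega)^2\Big)^{1/2}d\nu\le\sqrt{3m}\,D\Big(\sum_t\|v_t\|^2\Big)^{1/2}.$$

*Proof.* Let $X=\sum_t\pm v_t$ with independent random signs. In one summand, $\mathbf E|X|^4\le3(\mathbf E|X|^2)^2$. Hölder's inequality then gives $(\sum_t|v_t|^2)^{1/2}\le\sqrt3\,\mathbf E|X|$. The integrand is thus at most $\sqrt{3m}\,\mathbf Ew(X)$. Integrate, and use (1.2) and $\mathbf E\|X\|\le(\sum_t\|v_t\|^2)^{1/2}$. ⊠

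In one summand, and for $h>0$, define
$$F(u)=h\log\Big(\frac1{\operatorname{vol}U}\int_Ue^{\langle u,y\rangle/h}dy\Big),\qquad\varphi(u)=\sigma(u)-F(u).$$
The function $F$ is convex, and $F(0)=\varphi(0)=0$. Its gradient $\nabla F(u)$ is the mean of the density on $U$ proportional to $e^{\langle u,y\rangle/h}$. No algorithm will evaluate $F$, so $h$ can be chosen after a run is complete.

**Lemma 1.4.** In one summand:

(a) $F(u+v)\le F(u)+\langle\nabla F(u),v\rangle+w(v)^2/(8h)$.

(b) $\varphi(u+v)\le\varphi(u)+w(v)$.

(c) $\varphi(u)\le\varphi(su)\le\varphi(u)+mh\log s$ for $s\ge1$.

*Proof.* The second derivative of $F$ along $v$ is $1/h$ times the variance of $\langle v,y\rangle$, and this variance is at most $w(v)^2/4$. This proves (a). Part (b) holds because the subgradients of $\sigma$ and $F$ lie in $U$.

For (c), note that $e^{-\varphi(su)/h}$ is the average over $U$ of $e^{-s(\sigma(u)-\langle u,y\rangle)/h}$, which is nonincreasing in $s$. Let $y_0$ maximize $\langle u,\cdot\rangle$ on $U$. Restricting the integral to $y_0+(U-y_0)/s$ shows that the average is at least $s^{-m}e^{-\varphi(u)/h}$. ⊠

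For $u=0$, the next lemma is the Minkowski–Radon bound on the position of the centroid.

**Lemma 1.5.** In one summand, let $y_0\in U$ and $s\ge0$ satisfy $\langle u,y_0\rangle\ge\sigma(u)-sh$. Then
$$\nabla F(u)\in\lambda y_0+(1-\lambda)U,\qquad\lambda=\frac1{m+1+s}.$$

*Proof.* Use polar coordinates about $y_0$, writing $y=y_0+r(b-y_0)$, where $b$ is the far end of the ray in $U$. Conditionally on $b$, the variable $r\in[0,1]$ has density proportional to $r^{m'-1}e^{ar}$, where $a=\langle u,b-y_0\rangle/h\le s$.

The function $e^{ar}r^{-s}$ is nonincreasing on $(0,1]$. Hence the conditional mean of $r$ is at most its mean under the density proportional to $r^{m'+s-1}$. That mean is $(m'+s)/(m'+s+1)\le1-\lambda$. Every conditional mean of $y$ therefore lies in the convex set $y_0+(1-\lambda)(U-y_0)$, and so does $\nabla F(u)$. ⊠

## 2. Theory and Algorithms

### 2.1. The Number of Points to Keep

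Put $\lambda=1/(m+1)$. The following algorithm shrinks $C$ toward a contact point without losing a given point $x$ by more than $2\eta$.

**Algorithm 2.1**

Given: $x\in C$ and $\eta>0$.

Step 0: Set $p_0=0$ and $t=1$.

Step 1: Set $y_t=y(p_{t-1})$ and $C_t=\lambda y_t+(1-\lambda)C$.

Step 2: Find either a point $x'\in C_t$ with $\|x'-x\|<2\eta$, or a unit vector $v_t$ with $\sigma_{C_t}(v_t)\le\langle x,v_t\rangle-\eta$. In the first case, return $y_t$ and $x'$.

Step 3: Set $p_t=p_{t-1}+v_t$, increase $t$ by one, and go to Step 1. ⊠

Step 2 is carried out by Gilbert's two-point method on $C_t-x$, in the form of [H1, Algorithm 2.10] with tolerances $\epsilon=2\eta$ and $\rho=1/2$. Its two stopping rules give the two outcomes. Every iterate $e$ has $\|e\|\le D$. By [H1, (2.18)], a step that does not stop reduces $\|e\|^2$ by at least $\|e\|^4/(4D^2)$, and so increases $\|e\|^{-2}$ by at least $1/(4D^2)$. Step 2 therefore takes at most $D^2/\eta^2+1$ evaluations.

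**Lemma 2.2.** If Algorithm 2.1 executes Step 3 a total of $T\ge1$ times, then
$$T\le3m(2+m\log T)^2D^2/\eta^2.$$

*Proof.* Work in one summand, with $h=(\sum_{t\le T}w(v_t)^2)^{1/2}$, and suppose that $h>0$. Write $\sigma'$ for the directional derivative. The least value of $\langle y,v\rangle$ among the maximizers $y$ of $\langle p,\cdot\rangle$ is $-\sigma'(p;-v)$. Lemma 1.5 with $s=0$ thus gives
$$\langle\nabla F(p),v\rangle\le-\lambda\sigma'(p;-v)+(1-\lambda)\sigma(v).$$
Since $w(p_T)\le h\sqrt T$, parts (b) and (c) of Lemma 1.4 give $\varphi(p_T)\le h+mh\log\sqrt T$. Summing part (a) along $p_0,\dots,p_T$, we obtain
$$\sigma(p_T)\le\sum_{t\le T}\big[-\lambda\sigma'(p_{t-1};-v_t)+(1-\lambda)\sigma(v_t)\big]+(2+m\log T)h.$$
This also holds when $h=0$.

Now integrate over the summands. Directional derivatives pass through the integral by dominated convergence. For the whole set, $-\sigma'(p_{t-1};-v_t)\le\langle y_t,v_t\rangle$, so the $t$-th bracket is at most $\sigma_{C_t}(v_t)\le\langle x,v_t\rangle-\eta$. By Lemma 1.3,
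$$\sigma(p_T)\le\langle x,p_T\rangle-\eta T+(2+m\log T)\sqrt{3mT}\,D.$$
Since $x\in C$, we have $\langle x,p_T\rangle\le\sigma(p_T)$, and the claim follows. ⊠

**Theorem 2.3.** Let $C$ have order $m$, with any contact routine. Given $m$, a point $x\in C$, an integer $n\ge1$ and $0<\epsilon\le D$, a deterministic algorithm finds a convex combination $\hat x$ of $n$ outputs of the routine such that
$$\|x-\hat x\|\le\Big(\frac m{m+1}\Big)^nD+\epsilon.$$
It uses $O\big(nm^7(D/\epsilon)^4\log^2(2mD/\epsilon)\big)$ evaluations, with an absolute implied constant.

*Proof.* Let $\eta=\lambda\epsilon/2$ and $x^0=x$. For $i=1,\dots,n$, apply Algorithm 2.1 to $x^{i-1}$. It stops by Lemma 2.2, and gives a contact point $y^i$ and a point $x^i\in C$ with
$$\|x^{i-1}-\lambda y^i-(1-\lambda)x^i\|<2\eta.$$
Hence $x$ is within $2\eta/\lambda=\epsilon$ of $\sum_{i\le n}\lambda(1-\lambda)^{i-1}y^i+(1-\lambda)^nx^n$. Replacing $x^n$ by $y^n$ adds at most $(1-\lambda)^nD$ to the error. Each of the $n$ calls has $O(m^3(D/\eta)^2\log^2(2mD/\eta))$ iterations, and each iteration uses $O(D^2/\eta^2)$ evaluations. ⊠

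Thus, for $\epsilon<D$, some $\lceil(m+1)\log(D/\epsilon)\rceil$ contact points suffice for accuracy $2\epsilon$. For polytopes there is an exact statement.

**Corollary 2.4.** Let $C$ be a finite sum of polytopes of dimension at most $m$. Every $x\in C$ can be written as $(y+mx')/(m+1)$, where $y$ is a vertex of $C$ and $x'\in C$.

*Proof.* Use a routine that returns vertices, and let $\eta\to0$ in Algorithm 2.1. The union of the sets $\lambda y+(1-\lambda)C$ over the finitely many vertices is closed. ⊠

The barycenter of an $m$-simplex shows that the weight $1/(m+1)$ cannot be increased.

### 2.2. A Recursive Proximity Algorithm

Let $x^*$ be the point of $C$ nearest to the origin, and put $d=\|x^*\|$. For $x\in C$ and $z\in\mathbf H$, define the gap
$$\Gamma_C(x,z)=\sigma(-z)+\tfrac12\|x\|^2+\tfrac12\|z\|^2.$$
It can be computed with one evaluation. Since $\sigma(-z)$ is at least $-\langle z,x\rangle$ and at least $-\langle z,x^*\rangle$,
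$$2\Gamma_C(x,z)\ge\|x-z\|^2,\qquad2\Gamma_C(x,z)\ge\|x\|^2-d^2\ge\|x-x^*\|^2.\tag{2.5}$$
Write $a_t=t(t+1)/2$.

**Algorithm 2.6**

Given: $x_0\in C$, integers $N,k\ge1$, a weight $\theta\in[0,1]$, and a subprocedure.

Step 0: Set $z_0=x_0$, $u_0=0$, $\xi_0^1=\dots=\xi_0^k=0$, and $t=1$.

Step 1: Set $p_t=u_{t-1}-tz_{t-1}$ and $g_t=\frac1k\sum_{j=1}^ky(p_t+\xi_{t-1}^j)$.

Step 2: With $\beta_t=2/(t+1)$, let
$$C_t=(1-\beta_t)x_{t-1}+\beta_t(1-\theta)g_t+\beta_t\theta C.$$
Call the subprocedure on $C_t$ to obtain $x_t,z_t\in C_t$.

Step 3: Set $v_t=t(z_{t-1}-z_t)$ and $u_t=p_t+v_t$.

Step 4: Draw fresh independent standard normal numbers $\gamma_t^j$, and set $\xi_t^j=\xi_{t-1}^j+\gamma_t^jv_t$.

Step 5: If $t<N$, increase $t$ by one and go to Step 1. Otherwise return $x_N$ and $\bar z=-u_N/a_N$. ⊠

The set $C_t$ lies in $C$ and has order $m$. A contact point of $C_t$ costs one evaluation for $C$, and the image of $x_0$ serves as a starting point in $C_t$. Since $\bar z=a_N^{-1}\sum_ttz_t$, both outputs lie in $C$. The algorithm can therefore be its own subprocedure.

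Put $L=\log(N+2)$, and define
$$\alpha_0=2,\qquad\alpha_r=1+\frac{\alpha_{r-1}}{2(1+\alpha_{r-1})}.$$
These exponents are $2,\ 4/3,\ 9/7,\ 41/32,\ 187/146,\dots$, and they decrease to $(1+\sqrt{17})/4$. In particular, $\alpha_4<1.281$. We define procedures $\mathcal A_r(N)$ as follows.

- $\mathcal A_0(N)$ is Algorithm 2.6 with $N^2$ iterations, $k=1$, $\theta=0$, and every $\gamma_t^j$ replaced by zero. Each $C_t$ is then a point, and no subprocedure is needed.
- For $r\ge1$, $\mathcal A_r(N)$ is Algorithm 2.6 with $N$ iterations, $k=\lceil N^{\alpha_r-1}\rceil$, $\theta=\min\{1,L^2/k\}$, and subprocedure $\mathcal A_{r-1}(\lceil\sqrt N/k\rceil)$.

These procedures use neither $m$ nor $D$. In the rest of Section 2, $c$ denotes a positive constant that depends only on $m$ and $r$ and may change from line to line.

**Theorem 2.7.** Let $C$ have order $m$, with any contact routine. The procedure $\mathcal A_r(N)$ uses at most $cN^{\alpha_r}$ evaluations and returns $x,z\in C$ with
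$$\mathbf E\,\Gamma_C(x,z)\le cL^c\,\frac{D^2}{N^2}.$$
In particular, for fixed $m$ and $0<\epsilon\le D$, one obtains $\mathbf E\|x-x^*\|^2\le\epsilon^2$ with $O((D/\epsilon)^{1.281})$ evaluations.

The proof is completed in Section 2.4. For a run of Algorithm 2.6, put $\Delta_t=u_t-u_{t-1}=-tz_t$ and $\Gamma_t=\Gamma_{C_t}(x_t,z_t)$, and define
$$S=\sum_t\|v_t\|^2,\qquad R=\sigma(u_N)-\sum_t\langle g_t,\Delta_t\rangle,\qquad V=\sum_t\sigma(\Delta_t)-\sigma(u_N)\ge0.$$
Both $R$ and $V$ make a comparison with the best fixed point of $C$ for the directions $\Delta_t$. The averages $g_t$ lose $R$ in this comparison. Choosing a best point for each $\Delta_t$ separately gains $V$. We shall show that a small fraction of this gain pays for the part of the loss that $S$ does not control.

**Lemma 2.8.** Every run of Algorithm 2.6 satisfies
$$a_N\Gamma_C(x_N,\bar z)\le2\sum_ta_t\Gamma_t+\frac{D^2-S}{16}+(1-\theta)R-\theta V.$$

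*Proof.* We have $a_t\beta_t=t$ and $a_t(1-\beta_t)=a_{t-1}$. Expanding the support function of $C_t$ and completing the square gives
$$a_t\Gamma_t=(1-\theta)\langle g_t,\Delta_t\rangle+\theta\sigma(\Delta_t)+\frac{a_t\|x_t\|^2-a_{t-1}\|x_{t-1}\|^2}2+\frac t2\|z_t\|^2+\frac{a_{t-1}}2\|z_t-x_{t-1}\|^2.$$
Sum over $t$. Since $\sum_tt\|z_t\|^2\ge a_N\|\bar z\|^2$ and $\sigma(u_N)=a_N\sigma(-\bar z)$,
$$a_N\Gamma_C(x_N,\bar z)\le\sum_ta_t\Gamma_t+(1-\theta)R-\theta V-\frac12\sum_ta_{t-1}\|z_t-x_{t-1}\|^2.$$
For $t\ge2$ we have $t^2\le4a_{t-1}$. By (2.5), applied to $C_{t-1}$,
$$\|v_t\|^2\le8a_{t-1}\|z_t-x_{t-1}\|^2+16a_{t-1}\Gamma_{t-1}.$$
Also $\|v_1\|\le D$. Summing these bounds and substituting proves the lemma. ⊠

### 2.3. The Loss of the Averaged Contact Points

For a standard normal number $\gamma$, define
$$\delta(p;v)=\sigma(p+v)+\sigma(p-v)-2\sigma(p),\qquad q(p;v)=\mathbf E_\gamma\,\delta(p;(1+\gamma)v),$$
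and put $q_t^j=q(p_t+\xi_{t-1}^j;v_t)$. These quantities, as well as $V$, are integrals of the corresponding quantities for the summands.

**Lemma 2.9.**
$$\mathbf ER\le D\sqrt{\mathbf ES}+\mathbf E\sum_t\frac1k\sum_jq_t^j.$$

*Proof.* Fix $j$ and omit it. Let $P=p_t+\xi_{t-1}$ and $y=y(P)$, so that $u_t+\xi_t=P+(1+\gamma_t)v_t$. Since $y$ is a subgradient of $\sigma$ at $P$, for every $v$ we have
$$\sigma(P+v)\le\sigma(P)+\langle y,v\rangle+\delta(P;v),\qquad\sigma(P)\le\sigma(u_{t-1}+\xi_{t-1})+\langle y,p_t-u_{t-1}\rangle.$$
Consequently,
$$\sigma(u_t+\xi_t)-\sigma(u_{t-1}+\xi_{t-1})\le\langle y,\Delta_t\rangle+\gamma_t\langle y,v_t\rangle+\delta(P;(1+\gamma_t)v_t).$$
The vectors $P$, $y$ and $v_t$ are determined before $\gamma_t$ is drawn. Take expectations, sum over $t$, and average over $j$. It remains to remove $\xi_N$ from the left side. We have
$$\sigma(u_N)\le\sigma(u_N+\xi_N)-\langle x_0,\xi_N\rangle+D\|\xi_N\|,$$
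where $\mathbf E\xi_N=0$ and $\mathbf E\|\xi_N\|^2=\mathbf ES$. ⊠

Since $q(p;v)\le2D\|v\|$, the lemma gives the crude bound
$$\mathbf ER\le3D\sqrt{N\,\mathbf ES}.\tag{2.10}$$
The same proof gives (2.10) when all the $\gamma_t^j$ are zero.

The next two lemmas take place in one summand and assume $N\ge2$. Put $W=(\sum_tw(v_t)^2)^{1/2}$. Every difference $\sigma(p)-\sigma(p')$ equals $\langle y,p-p'\rangle$ for some $y\in U$. It follows that
$$0\le q(p;v)\le2w(v),\qquad|q(p;v)-q(p';v')|\le2w(p-p')+2w(v-v').\tag{2.11}$$
If $X$ is normal with positive definite covariance $Q$ and any mean, then
$$\mathbf E\,q(X;v)\le2w(v)\min\{1,(v^{\mathrm T}Q^{-1}v)^{1/2}\}.\tag{2.12}$$
Indeed, $\delta(X;v)=\psi(X+v)-\psi(X)$, where $\psi(p)=\sigma(p)-\sigma(p-v)$ ranges over an interval of length at most $w(v)$. The total variation distance between the laws of $X$ and $X+v$ is at most $(v^{\mathrm T}Q^{-1}v)^{1/2}$, and $\mathbf E(1+\gamma)^2=2$.

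Finally, Steps 1 and 3 give
$$u_t=-a_tz_0+\sum_{i\le t}\frac{a_t-a_{i-1}}i\,v_i,\tag{2.13}$$
and $p_t$ is the same expression without the term $i=t$.

The first lemma compares the $k$ perturbations with an independent normal sample. Some care is needed, because each $v_t$ depends on the earlier perturbations.

**Lemma 2.14.** In one summand,
$$\mathbf E\sum_t\frac1k\sum_jq_t^j\le cL\,\mathbf E\Big[W+\frac1k\sum_t\max_jq_t^j\Big].$$

*Proof.* Fix an index $s$. Condition on everything that precedes the drawing of the $\gamma_s^j$, and suppose that $w(v_s)>0$. By homogeneity, take $w(v_s)=1$. Let $\mathcal B_s$ be the event that $w(v_t)\le N$ for all $t\ge s$.

For $t\ge s$, use (2.13) to write
$$p_t+\xi_{t-1}^j=o_t^j+\pi_t+\sum_{s\le i<t}\gamma_i^jv_i,\qquad Q_t=\sum_{s\le i<t}v_iv_i^{\mathrm T}.$$
Here $o_t^j$ is fixed by the conditioning, and $\pi_t$ is a combination of $v_s,\dots,v_{t-1}$ with coefficients at most $N^2$. On $\mathcal B_s$ we have $w(\pi_t)\le N^4$ and $Q_t\preceq N^3I$.

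*A finite family of tests.* Consider all tuples $(t,\pi,v,Q,\tau)$ with $s\le t\le N$ in which:

- $\pi$ and $v$ range over $1/N$-nets of the $w$-balls of radii $N^4$ and $N$;
- $Q$ ranges over a set of positive definite matrices containing, for each $0\preceq Q'\preceq N^3I$, one with $N^{-2}I\preceq Q-Q'\preceq3N^{-2}I$;
- $\tau$ ranges over the multiples of $1/N$ in $(0,2N+1]$.

These sets can be chosen so that there are at most $N^c$ tuples.

Fix a tuple. Let $I_t$ consist of the indices $s\le i<t$ with $Q_{i+1}\preceq Q$. Membership of $i$ is decided before the $\gamma_i^j$ are drawn. Put
$$\tilde Q=\sum_{i\in I_t}v_iv_i^{\mathrm T}\preceq Q,\qquad X^j=\sum_{i\in I_t}\gamma_i^jv_i+(Q-\tilde Q)^{1/2}G^j,$$
where the $G^j$ are auxiliary independent standard normal vectors.

The vectors $X^1,\dots,X^k$ are independent and normal, with mean zero and covariance $Q$. To see this, fix vectors $\ell_1,\dots,\ell_k$. The product
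$$\prod_{i\in I_t}\prod_j\exp\Big(\sqrt{-1}\,\gamma_i^j\langle\ell_j,v_i\rangle+\tfrac12\langle\ell_j,v_i\rangle^2\Big)$$
is the last term of a bounded martingale of mean one. After integrating out the $G^j$, this shows that the joint characteristic function of the $X^j$ is $\exp(-\frac12\sum_j\ell_j^{\mathrm T}Q\ell_j)$.

Define
$$Y^j=\min\{\tau,\;q(o_t^j+\pi+X^j;v)\},\qquad\mu(v,Q)=\sup_p\mathbf E\,q(p+X^1;v).$$
Since $e^x\le1+2x$ on $[0,1]$, independence gives $\mathbf E\exp(\sum_jY^j/\tau)\le\exp(2k\mu/\tau)$. By Jensen's inequality, the same bound holds for the averages $\bar Y^j$ of $Y^j$ over the auxiliary vectors. Markov's inequality and a union bound show that, outside an event $\mathcal F_s$ of conditional probability at most $N^{-3}$, every tuple satisfies
$$\frac1k\sum_j\bar Y^j\le2\mu(v,Q)+\frac{cL\tau}k.\tag{2.15}$$

*Application to the run.* Suppose that $\mathcal B_s$ occurs and $\mathcal F_s$ does not. For each $t\ge s$, choose $\pi,v,Q$ to approximate $\pi_t,v_t,Q_t$ as above. Choose $\tau$ between $\max_jq_t^j$ and $\max_jq_t^j+1/N$. Then $I_t$ contains every index $s\le i<t$, and the auxiliary part of $X^j$ has mean $w$-norm at most $c/N$. By (2.11), $\bar Y^j\ge q_t^j-c/N$. By (2.11) and (2.12),
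$$\mu(v,Q)\le2w(v_t)\min\{1,\chi_t\}+\frac2N,\qquad\chi_t^2=v_t^{\mathrm T}(Q_t+N^{-2}I)^{-1}v_t.$$
The determinant formula for a rank-one update gives
$$\sum_{t\ge s}\min\{1,\chi_t^2\}\le2\sum_{t\ge s}\log(1+\chi_t^2)=2\log\det(I+N^2Q_{N+1})\le cL.$$
Sum (2.15) over $t$, and use the Cauchy–Schwarz inequality and $W\ge1$. This yields
$$\sum_{t\ge s}\frac1k\sum_jq_t^j\le cL\Big[W+\frac1k\sum_t\max_jq_t^j\Big].\tag{2.16}$$

*Choice of $s$.* Undo the normalization. On $\mathcal B_s$, the left side of (2.16) is always at most $2N^2w(v_s)$. Thus (2.16) holds throughout $\mathcal B_s$ if we add $2N^2w(v_s)\mathbf 1_{\mathcal F_s}$ to the right side. The sum of these additions over all $s$ has expectation at most $2\mathbf EW$.

If $W=0$, all the $q_t^j$ vanish. Otherwise take the first $s$ with $w(v_s)\ge W/N$. The event $\mathcal B_s$ then occurs, and the terms with $t<s$ contribute at most $2W$. ⊠

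The second lemma is deterministic. It charges the remaining maximum to the gain $V$.

**Lemma 2.17.** In one summand, let $h=W+\max_{j,t}w(\xi_t^j)$. Then
$$\sum_t\max_jq_t^j\le c\,(V+Lh).$$

*Proof.* Assume that $h>0$, and define $F$ and $\varphi$ with this $h$. Call $\sigma(u)-\langle u,y\rangle$ the *depth* of $y\in U$ for $u$. Let $K_t$ be the set of points of depth at most $h$ for $u_t$, and put
$$b_t(v)=\max_{y,y'\in K_t}\langle y-y',v\rangle.$$
Let $y_*$ have depth zero for $u_t$. Contraction toward $y_*$ shows that, for $s\ge1$, the set of points of depth at most $sh$ has width at most $s\,b_t(v)$ in the direction $v$.

*First, $q_t^j\le4b_t(v_t)$.* A maximizer of $\langle u_t+e,\cdot\rangle$ has depth at most $w(e)$ for $u_t$. For real $s$, the maximizers $y^\pm$ for the directions $p_t+\xi_{t-1}^j\pm sv_t$ therefore have depth at most $(1+|s|)h$. Hence
$$\delta(p_t+\xi_{t-1}^j;sv_t)\le s\langle y^+-y^-,v_t\rangle\le|s|(1+|s|)\,b_t(v_t).$$
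Take $s=1+\gamma$ and average.

*Second, for $t\ge2$,*
$$b_t(v_t)\le2b_t(\Delta_t)+4b_{t-1}(\Delta_{t-1}).\tag{2.18}$$
If $b_t(\Delta_t)>h/2$, this follows from $b_t(v_t)\le w(v_t)\le h$. Otherwise, a point $y$ of depth $sh$ for $u_t$ satisfies $|\langle\Delta_t,y-y_*\rangle|\le\max\{1,s\}h/2$. Thus $\langle u_{t-1},y-y_*\rangle$ is at most $h/2$ on $U$ and at least $-3h/2$ on $K_t$. All points of $K_t$ then have depth at most $2h$ for $u_{t-1}$, so $b_t\le2b_{t-1}$. Now (2.18) follows from $v_t=\Delta_t-\frac t{t-1}\Delta_{t-1}$.

*Third, we sum the $b_t(\Delta_t)$.* Apply Lemma 1.5 with $s=1$ to a point of $K_t$ that minimizes $\langle\cdot,\Delta_t\rangle$. Together with the convexity of $F$, this gives
$$\frac{b_t(\Delta_t)}{m+2}\le\sigma(\Delta_t)-\langle\nabla F(u_t),\Delta_t\rangle\le\sigma(\Delta_t)-F(u_t)+F(u_{t-1}).$$
Since $u_1=\Delta_1$, the right sides for $2\le t\le N$ add up to $V+\varphi(u_N)-\varphi(u_1)$. By (2.13), $w(u_N-a_Nu_1)\le N^3h$. As $a_N\le N^3$, Lemma 1.4 gives
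$$\varphi(u_N)\le\varphi(u_N/N^3)+3mh\log N\le\varphi(u_1)+h+3mh\log N.$$
Combine the three estimates, using $b_t(v_t)\le h$ for $t=1,2$. ⊠

**Proposition 2.19.** For $N\ge2$ and any subprocedure,
$$\mathbf ER\le cL^3D\sqrt{\mathbf ES}+\frac{cL}k\,\mathbf EV.$$

*Proof.* Insert Lemma 2.17 into Lemma 2.14, integrate over $\omega$, and use Lemma 2.9. Lemma 1.3 gives $\mathbf E\int W\,d\nu\le cD\sqrt{\mathbf ES}$. It remains to bound the integral of
$$\frac hk\le W+\frac1k\sum_j\max_tw(\xi_t^j).$$
For a dyadic interval $I\subset\{1,\dots,N\}$, put $\xi_I^j=\sum_{t\in I}\gamma_t^jv_t$. Each $\xi_t^j$ is a sum of such blocks, with at most one of each length. Hence $\max_tw(\xi_t^j)$ is at most the sum, over the $O(L)$ lengths, of $(\sum_Iw(\xi_I^j)^2)^{1/2}$. For each length, $\mathbf E\sum_I\|\xi_I^j\|^2\le\mathbf ES$. Lemma 1.3 now gives $\mathbf E\int(h/k)\,d\nu\le cLD\sqrt{\mathbf ES}$. ⊠

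### 2.4. Convergence and a Stopping Rule

*Proof of Theorem 2.7.* For $r=0$, all the $\Gamma_t$ vanish.  With $M=N^2$ iterations, Lemma 2.8 and (2.10) give
$$a_M\Gamma_C\le\frac{D^2-S}{16}+3D\sqrt{MS}\le cMD^2,$$
which is the required bound.

Let $r\ge1$, and put $N'=\lceil\sqrt N/k\rceil$. The definition of $\alpha_r$ gives $(3/2-\alpha_r)\alpha_{r-1}=\alpha_r-1$. By induction, the number of evaluations is at most
$$N\big(k+c(N')^{\alpha_{r-1}}\big)\le cN^{\alpha_r}.$$
The set $C_t$ has diameter $\beta_t\theta D$. Apply the induction hypothesis conditionally on the past. Since $a_t\beta_t^2\le2$ and $\theta\le L^2/k$,
$$\sum_ta_t\,\mathbf E\Gamma_t\le cL^c\,\frac{N\theta^2D^2}{(N')^2}\le cL^cD^2.$$

We claim that
$$(1-\theta)\mathbf ER-\theta\,\mathbf EV\le cL^3D\sqrt{\mathbf ES}.$$
This is clear if $\theta=1$. Otherwise $\theta=L^2/k$, and the claim follows from Proposition 2.19 once $L$ exceeds the constant there. For the remaining values of $N$, which are bounded in terms of $m$, it follows from (2.10).

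Lemma 2.8 now gives
$$a_N\,\mathbf E\Gamma_C(x_N,\bar z)\le cL^cD^2+cL^3D\sqrt{\mathbf ES}-\frac{\mathbf ES}{16}\le cL^cD^2.$$
For the last assertion of the theorem, take $r=4$ and use (2.5). The logarithms are absorbed because $\alpha_4<1.281$. ⊠

We can now treat the problem in the form posed in [H1, Problem 2.1].

**Corollary 2.20.** Let $C$ have order $m$, and let $\epsilon>0$ and $0<\rho<1$. There is a randomized algorithm that stops almost surely, at a point $x\in C$ with
$$\|x\|<\epsilon\qquad\text{or}\qquad\|x\|-d<\rho\|x\|.$$
It needs none of $m$, $D$ and $d$. Its expected number of evaluations is at most $c\kappa^{1.281}$, where $c$ depends only on $m$ and
$$\kappa=2+\frac D{\sqrt\rho\,\max\{\epsilon,d\}}.$$

*Proof.* Run $\mathcal A_4(N)$ for $N=1,2,4,\dots$ until $\|x\|<\epsilon$ or $2\Gamma_C(x,z)<\rho\|x\|^2$. In the second case, (2.5) gives $\|x\|-d\le(\|x\|^2-d^2)/\|x\|<\rho\|x\|$.

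A run that fails both tests has $2\Gamma_C\ge\rho\max\{\epsilon,d\}^2$. By Markov's inequality, this has probability at most $cL^c\kappa^2/N^2$. The expected cost is therefore at most
$$c+c\sum_{N=2^i}N^{\alpha_4}\min\{1,L^c\kappa^2/N^2\}\le c\kappa^{1.281}.\qquad⊠$$

For the two-point method on general sets, the corresponding worst-case count is of order $\kappa^2$.

## 3. Limits of Performance

### 3.1. The Number of Points

**Proposition 3.1.** Let $0<\vartheta<1$. Suppose that, for every set of order $m$ and every contact routine, each point of the set is within $\vartheta D$ of the convex hull of $n$ outputs of the routine. Then
$$n\ge\frac m{\log(m+1)}\log\frac1{12\vartheta\sqrt m}.$$

*Proof.* Let $C$ be the product of $J$ regular $m$-simplices of edge $\sqrt2$, with a routine that returns vertices. It has dimension $mJ$, diameter $\sqrt{2J}$, volume at least $m^{-mJ}$, and $(m+1)^J$ vertices.

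By rounding weights, the hull of any $n$ vertices can be covered by $M$ balls of radius $\vartheta D$, where $M$ does not depend on $J$. Hence $M(m+1)^{Jn}$ balls of radius $2\vartheta D$ cover $C$. Each has volume at most
$$\Big(2\vartheta D\sqrt{2\pi e/(mJ)}\Big)^{mJ}\le(12\vartheta/\sqrt m)^{mJ}.$$
Compare volumes, take $J$-th roots, and let $J\to\infty$. ⊠

### 3.2. The Number of Evaluations

A few contact points suffice to describe the answer, but many may be needed to find it. The example below is the usual chain construction for first-order lower bounds.

**Proposition 3.2.** Consider an algorithm, possibly randomized, whose directions and output lie in the span of the starting point and the contact points already found. For every $N$, there are a set of order 1, a starting point and a contact routine for which its output $x\in C$ after $N$ evaluations satisfies
$$\|x-x^*\|^2\ge\frac{D^2}{16(N+1)^2}.$$

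*Proof.* Let $n=2N+1$, let $e_0,\dots,e_n$ be orthonormal, and take
$$C=e_0+\sum_{j=1}^n[0,e_j-e_{j-1}],\qquad x_0=e_0.$$
Then $D^2\le4n$. All points of $C$ have coordinate sum one. The barycenter of the $e_j$ belongs to $C$, so it is $x^*$.

Let the routine use the $j$-th segment only when $\langle p,e_j-e_{j-1}\rangle>0$. Each evaluation then reveals at most one new coordinate, and $x$ is supported on $e_0,\dots,e_N$. Hence
$$\|x-x^*\|^2=\|x\|^2-\frac1{n+1}\ge\frac1{2(N+1)}\ge\frac{D^2}{16(N+1)^2}.\qquad⊠$$

### 3.3. Conclusion

For sums and integrals of sets of dimension at most $m$, the nearest point can be described by $O(m\log(D/\epsilon))$ contact points. For fixed $m$, it can be located by a randomized algorithm with $O((D/\epsilon)^{1.281})$ exact evaluations. Neither result requires access to a summand.

The two counts are attained by different algorithms. Theorem 2.3 can be applied to the output of Theorem 2.7, but at its own higher polynomial cost. We have not determined the optimal exponent for the number of evaluations: for the algorithms covered by Proposition 3.2, our bounds place it between $1$ and $(1+\sqrt{17})/4$. The constants in Theorem 2.7 have not been optimized, and the algorithms have not been tested numerically.
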